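# The Critical Dimension of the Partial Penalized Likelihood Ratio Test under Entrywise Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Cui derived chi-squared limits for the partial penalized likelihood ratio test when $p^5/n\to0$, and asked how fast the dimension may grow. We answer this question, up to a logarithmic factor, for models that are regular on a fixed neighborhood of the true parameter. There we assume that the eigenvalues of the Fisher information stay away from zero and infinity, and that each partial derivative of the log-likelihood up to order $k\ge3$ has an envelope with bounded moments of all orders. Let $s$ be the number of nonzero nuisance parameters. For $p$ polynomial in $n$, and under the usual tuning and signal conditions, the test based on suitable local maximizers has the oracle null and local alternative distributions if $s^{2+1/(k-1)}/n\to0$. If instead $s^{2+1/(k-1)}/(n\log^2n)\to\infty$, there are Gaussian models, regular around every point of $\mathbf R^p$, in which its limiting size is arbitrarily close to one. The critical exponent for this class is therefore $(k-1)/(2k-1)$, which equals $2/5$ for the customary three derivatives.

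**Key Words:** Critical dimension, Hadamard matrix, Interpolation inequality, Likelihood ratio, Partial penalized likelihood

**MSC (2010):** 62F03, 62F05

## 1 Introduction

Let $V_1,\dots,V_n$ be independent and identically distributed with density $f(V,\beta_0)$, where $\beta_0\in\mathbf R^p$ is sparse. Write $\theta$ for the first $d$ coordinates of $\beta$, with $d$ fixed, and consider
$$H_0:\theta_0=0\qquad\text{vs.}\qquad H_1:\theta_0\ne0. \tag{1}$$
Among the other $p-d$ coordinates, $s$ are nonzero, at unknown positions. Wang and Cui (2013) proposed to test (1) by a likelihood ratio in which only these $p-d$ coordinates are penalized. They showed that this partial penalized likelihood ratio (PPLR) test has the same limits as the likelihood ratio test in the true submodel when $p^5/n\to0$. Their Remark 3 leaves the sharp growth rate open.

The work on likelihood inference with a growing dimension falls into two groups. The first follows Cramér and bounds the derivatives of the log-likelihood one entry at a time. Such conditions are easy to check and require no special structure. The rate $p^5/n\to0$ was obtained in this way by Fan and Peng (2004), who noted that regression structure allows $p^3/n\to0$.

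The second group assumes such structure, or controls the derivatives in all directions at once. See Portnoy (1988) for exponential families, He and Shao (2000) for M-estimators, and Gauss and Nagler (2024) for estimating equations. Andresen and Spokoiny (2014) showed that $p^2/n\to0$ is critical under operator norm conditions, and Andresen (2014) showed that $p^3/n\to0$ is critical under a weaker version of them. For partial penalized tests in generalized linear models, Shi et al. (2019) allow $s=o(n^{1/3})$ and exponentially large $p$, under eigenvalue bounds on the third derivatives; see also Jacobson (2024). These results do not determine what entrywise conditions allow, because an array with bounded entries can have a large operator norm.

In this paper we keep the entrywise form of the conditions. We require them on a fixed neighborhood of $\beta_0$, for derivatives up to order $k\ge3$ and with moments of all orders, and we require the information to be well conditioned on the same neighborhood. For this class we show that the critical number of nonzero parameters is, up to a logarithmic factor,
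$$s=n^{(k-1)/(2k-1)}.$$
The exponent is $2/5$ for three derivatives and $3/7$ for four, and it increases to $1/2$. Below this order the PPLR test is valid, for polynomial $p$ and under the usual tuning and signal conditions (Theorem 1). Slightly above it the test can fail, even when the support is recovered (Theorem 2). To our knowledge, neither statement has appeared before.

The assumptions of Theorem 1 on the likelihood are stronger than those of Wang and Cui, who bound the information at $\beta_0$ only and use moments of order two and four. The models in Theorem 2 satisfy both sets of assumptions. Hence their theorems cannot be extended to any power of $n$ above $2/5$, even if their conditions are imposed around every parameter value and with Gaussian tails.

Section 2 recalls the test and explains the exponent by a toy example. Section 3 states the theorems, Section 4 applies them to two regression models, and Section 5 discusses their limits. The formal conditions and all proofs are in the Appendix.

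## 2 Partial penalized likelihood and a toy example

### 2.1 The test

Let $L_n(\beta)=\sum_{i=1}^n\log f(V_i,\beta)$. The partial penalized likelihood is
$$PQ_n(\beta)=L_n(\beta)-n\sum_{j=d+1}^pp_\lambda(|\beta_j|),$$
where $p_\lambda$ is the SCAD penalty of Fan and Li (2001) with fixed $a>2$. We use three of its properties: $p_\lambda(t)=\lambda t$ on $[0,\lambda]$, it is constant on $[a\lambda,\infty)$, and $2p_\lambda(|t|)+t^2/(a-1)$ is convex. The PPLR statistic is
$$T_n=2\{PQ_n(\hat\beta)-PQ_n(\tilde\beta)\}, \tag{2}$$
where $\hat\beta$ maximizes $PQ_n$ and $\tilde\beta$ maximizes it subject to $\theta=0$. As in the proofs of Fan and Peng (2004) and Wang and Cui (2013), the positive result concerns local maximizers near $\beta_0$. The negative result holds for all local maximizers, including the global ones.

Put $q=d+s$, and order the coordinates so that the nonzero nuisance parameters are $\beta_{0,d+1},\dots,\beta_{0,q}$. Let $\mathcal D=\{1,\dots,q\}$, and let
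$$J=\begin{pmatrix}C_{11}&C_{12}\\C_{21}&C_{22}\end{pmatrix}$$
be the $\mathcal D\times\mathcal D$ block of the Fisher information $I(\beta_0)$, with $C_{11}$ of size $d\times d$. Put $C_{11.2}=C_{11}-C_{12}C_{22}^{-1}C_{21}$. The model and the quantities $p,s,\lambda$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm.

### 2.2 A toy example

The following calculation is only a motivation. Suppose that we observe independent variables
$$Y\sim N(\theta+g(x),1),\qquad X\sim N(x,\Sigma),$$
where $x\in\mathbf R^s$ is a nuisance parameter and $\Sigma$ is well conditioned. The maximum likelihood estimator is $\hat\theta=\bar Y-g(\bar X)$. Its bias is about $-\operatorname{tr}(\Sigma\nabla^2g)/(2n)$, which is at most of order $\sqrt s\,\|\nabla^2g\|_F/n$. Bounded entries give $\|\nabla^2g\|_F\lesssim s$, which suggests the condition $s^3/n\to0$.

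If the information is bounded on a neighborhood, however, then so is $\|\nabla g\|$. When the third partial derivatives are bounded, a step of length $t$ along the $j$th axis gives
$$t\,\|\partial_j\nabla g\|\lesssim1+t^2\sqrt s .$$
The choice $t=s^{-1/4}$ shows that each column of $\nabla^2g$ has length $O(s^{1/4})$. The bias is then $O(s^{5/4}/n)$, which is $o(n^{-1/2})$ when $s^{5/2}/n\to0$. With $k$ derivatives, $s^{1/4}$ is replaced by $s^{1/(2k-2)}$. This is an interpolation inequality of Landau–Kolmogorov type.

## 3 The critical dimension

### 3.1 Validity of the test

Conditions (A), (B) and (C$_k$) in the Appendix concern the unit $\ell_1$-ball around $\beta_0$. They ask for a common support, a well conditioned information matrix, and envelopes with bounded moments for the partial derivatives up to order $k$. Condition (D) asks that $p$ be polynomial in $n$ and that
$$\sqrt{(q+\log p)/n}\ll\lambda\ll\min_{d<j\le q}|\beta_{0j}|.$$
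Define
$$\eta=\big(q^{2+1/(k-1)}/n\big)^{1/2},\qquad Z_n=n^{-1/2}J^{-1}\nabla_{\mathcal D}L_n(\beta_0),$$
and let $Z_{n1}$ consist of the first $d$ coordinates of $Z_n$.

**Theorem 1.** *Fix $k\ge3$ and $\delta\in\mathbf R^d$, and let $\theta_0=\delta n^{-1/2}$. Suppose that (A), (B), (C$_k$) and (D) hold and that $s^{2+1/(k-1)}/n\to0$. Then, with probability tending to one, there are local maximizers $\hat\beta$ and $\tilde\beta$ that vanish outside $\mathcal D$, lie within $O_p(\sqrt{q/n})$ of $\beta_0$, and have the following properties.*

*(i) For every nonrandom sequence of unit vectors $v\in\mathbf R^q$,*
$$\sqrt n\,v^T(\hat\beta^{\mathcal D}-\beta_0^{\mathcal D})=v^TZ_n+O_p(\eta).$$

*(ii) The statistic (2) satisfies*
$$T_n=(\delta+Z_{n1})^TC_{11.2}(\delta+Z_{n1})+O_p(\eta).$$

*(iii) With $\gamma=\delta^TC_{11.2}\delta$,*
$$\sup_t\big|P(T_n\le t)-P(\chi^2_d(\gamma)\le t)\big|\to0 .$$
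*In particular, $T_n\to\chi_d^2$ in distribution under $H_0$.*

**Remark 1.** Interpolation alone does not prove Theorem 1. It bounds the operator norm of the expected third derivative by $q^{1/2+1/(2k-2)}$, so a worst-case Taylor expansion would need $q^{3+1/(k-1)}/n\to0$. The remaining power of $q$ comes from the fact that the estimation error points in a random direction. Lemmas 3 and 5 make use of this.

### 3.2 Failure of the test

**Theorem 2.** *Fix $k\ge3$, $d\ge1$ and $b\in\mathbf R$. Let $p\ge d+s$ and $\lambda\to0$, and suppose that*
$$\frac{s^{2+1/(k-1)}}{n\log^2n}\to\infty .$$
*Then there are models $V\sim N_p(\mu(\beta),\Gamma)$, $\beta\in\mathbf R^p$, with known $\mu$ and $\Gamma$, that have the following properties for large $n$.*

*(i) Conditions (A), (B) and (C$_k$) hold on every Euclidean ball of radius one in $\mathbf R^p$. The constants do not depend on the ball, on $n$ or on $b$.*

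*(ii) Let $\beta_0=(\delta^Tn^{-1/2},1,\dots,1,0,\dots,0)^T$, with $s$ ones and fixed $\delta\in\mathbf R^d$. Then $C_{11.2}$ is the identity matrix, but for every choice of local maximizers in (2),*
$$T_n\to\chi_d^2\big(\|\delta-be_1\|^2\big)\quad\text{in distribution.}$$

Thus the limiting size is arbitrarily close to one when $|b|$ is large. Against the alternative $\delta=be_1$, the limiting power is only the nominal level.

**Remark 2.** Selection errors do not cause this failure. The nonzero coefficients equal one, and the limit is the same for all $\lambda\to0$. This includes $\lambda=0$, which gives the ordinary likelihood ratio test.

**Remark 3.** The model is a version of the toy example in which $\nabla^2g$ is a multiple of a Hadamard matrix at the true parameter. The difficulty is to extend this quadratic function to the whole space while keeping both the length of its gradient and its individual higher derivatives bounded. The logarithm in Theorem 2 comes from this extension.

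## 4 Two regression examples

In both examples the law of $X$ does not depend on $\beta$, and (D) is assumed.

**Example 4.1** (Nonlinear regression). Let $Y=m(X,\beta)+\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $X$. Suppose that, on the unit $\ell_1$-ball around $\beta_0$, the partial derivatives of $m$ in $\beta$ of orders $1,\dots,k$ are uniformly bounded and $E(\nabla m\nabla m^T)$ has eigenvalues bounded away from zero and infinity. Then (C$_k$) holds with envelopes $C(1+|Y-m(X,\beta_0)|)$. The test is therefore valid for $s=o(n^{(k-1)/(2k-1)})$.

**Example 4.2** (Logistic regression). Suppose that $\max_j|X_j|\le1$ and that $I(\beta_0)$ has eigenvalues bounded away from zero and infinity. All derivatives of $\psi(t)=\log(1+e^t)$ are bounded, so (C$_k$) holds for every $k$. Since $|\psi'''|\le\psi''$, we have $e^{-1}I(\beta_0)\preceq I(\beta)\preceq eI(\beta_0)$ when $\|\beta-\beta_0\|_1<1$. The test is therefore valid for $s\le n^{1/2-\epsilon}$, for any fixed $\epsilon>0$. No assumption on higher moments of linear combinations of the covariates is needed.

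## 5 Conclusion and discussion

For likelihoods satisfying (A), (B) and (C$_k$), and under (D), the critical exponent of the PPLR test is $(k-1)/(2k-1)$. Each further derivative raises the exponent, and no finite number of entrywise derivative bounds gives $1/2$.

Three limitations should be kept in mind. The conditions of Theorems 1 and 2 differ by a factor $\log^2n$, and we do not know which is closer to the truth. Theorem 1 makes no claim under the weaker assumptions of Wang and Cui, to which only Theorem 2 applies. Finally, Theorem 2 concerns the statistic (2), and does not rule out a bias-corrected test that works in higher dimension.

## Appendix: Proofs of theorems

Let $\omega=\{\beta:\|\beta-\beta_0\|_1<1\}$ be contained in the parameter space, and write $\ell=\log f$. The constants below do not depend on $n$.

**(A)** The densities $f(\cdot,\beta)$, $\beta\in\omega$, have a common support, the model is identifiable, and $\ell(V,\cdot)$ is $k$ times continuously differentiable on $\omega$.

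**(B)** For every $\beta\in\omega$, the eigenvalues of $I(\beta)=E_\beta\{\nabla\ell(V,\beta)\nabla\ell(V,\beta)^T\}$ lie in $[C_1,C_2]\subset(0,\infty)$.

**(C$_k$)** For each multi-index $\alpha$ with $1\le|\alpha|\le k$, there is a function $M_\alpha$ with $|\partial^\alpha\ell(V,\beta)|\le M_\alpha(V)$ on $\omega$. For each integer $\nu\ge1$, the moment $E_\beta M_\alpha^\nu$ is bounded uniformly in $n$, $\alpha$ and $\beta\in\omega$.

**(D)** $\log p=O(\log n)$, $\ n\lambda^2/(q+\log p)\to\infty$, and $\min_{d<j\le q}|\beta_{0j}|/\lambda\to\infty$.

We first record two consequences. Write $\|X\|_\beta=(E_\beta X^2)^{1/2}$. By (B), the map $\beta\mapsto\sqrt{f(\cdot,\beta)}$ is Lipschitz from $\omega$ into $L^2$, with constant $\sqrt{C_2}/2$. The Cauchy–Schwarz inequality then gives, for any statistic $X$,
$$|E_\beta X-E_{\beta'}X|\le C\|\beta-\beta'\|\,(\|X\|_\beta+\|X\|_{\beta'}). \tag{A.1}$$

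Next, for $|\alpha|\le3$ the ratio $\partial^\alpha f/f$ is a polynomial in the derivatives of $\ell$. By (A.1), (C$_k$) and dominated convergence, $\int\partial^\alpha f$ is continuous in $\beta$. By Fubini's theorem it is the corresponding derivative of $\int f=1$. So the Bartlett identities
$$\textstyle\int\partial^\alpha f=0,\qquad1\le|\alpha|\le3, \tag{A.2}$$
hold throughout $\omega$.

**Notation.** Lemmas 1–5 assume the conditions of Theorem 1 and that $n$ is large. Identify $h\in\mathbf R^q$ with the parameter $\beta_0+(h^T,0)^T$, and write $\ell(h)$, $E_h$ and $\|\cdot\|_h$ accordingly. Gradients are taken in $h$. Subscripts $j,l$ on $\ell$ denote partial derivatives, and subscripts $v,w\in\mathbf R^q$ denote directional derivatives. Let $\mathbb P_n$ be the empirical measure. Put
$$\Lambda=q^{1/(2k-2)},\qquad\text{so that}\qquad\Lambda^{k-1}=\sqrt q,\qquad\eta=q\Lambda/\sqrt n\to0 .$$

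Fix $K\ge1$, let $r=K\sqrt{q/n}$, and let $B_t$ be the closed ball of radius $t$ about $0$ in $\mathbf R^q$. Constants $C$ may depend on $K$. For $h\in B_{4r}$ we have $\|h\|_1\le4K\eta/\Lambda\le1/(4\Lambda)$. Define
$$\xi_i=J^{-1}\nabla\ell(V_i,0),\qquad u_i=\frac1n\sum_{j\le i}\xi_j,\qquad u=u_n=\frac{Z_n}{\sqrt n},\qquad\mathcal E=\Big\{\max_{i\le n}\|u_i\|\le r\Big\}.$$
The $\xi_i$ have mean zero and covariance $J^{-1}$, and $E_0\|\xi_i\|^4\le Cq^2$. Doob's inequality gives $P(\mathcal E^c)\le1/(C_1K^2)$.

**Lemma 1.** (Interpolation) *If $\|v\|\le1$, $j,l\le q$ and $\|h\|_1,\|h'\|_1\le1/(4\Lambda)$, then*
$$\|\ell_v(h)\|_{h'}\le C,\qquad\|\ell_{vj}(h)\|_{h'}\le C\Lambda,\qquad\|\ell_{vjl}(h)\|_{h'}\le C\Lambda^2 .$$

**Proof.** Let $\|x\|_1\le3/(4\Lambda)$. Then $|\ell(x)-\ell(h')|\le\sum_i|x_i-h_i'|M_{e_i}$ and $\|x-h'\|_1\le1/\Lambda$. Minkowski's and Markov's inequalities, with moments of order $4(k-1)$, give
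$$P_{h'}\{|\ell(x)-\ell(h')|>1\}\le C\Lambda^{-4(k-1)}=Cq^{-2}.$$
Outside this event, the density at $h'$ is at most $e$ times the density at $x$. Also $E_{h'}\ell_v(x)^4\le C\|v\|_1^4\le Cq^2$. By (B) and the Cauchy–Schwarz inequality,
$$E_{h'}\ell_v(x)^2\le eC_2+(Cq^2\cdot Cq^{-2})^{1/2}\le C .$$

Now take $x=h+(t_1e_j+t_2e_l)/(4\Lambda)$ with $(t_1,t_2)\in[-1,1]^2$. In the norm $\|\cdot\|_{h'}$, the function $\ell_v(x)$ differs from its Taylor polynomial of degree $k-2$ in $(t_1,t_2)$ by at most $C\|v\|_1\Lambda^{-(k-1)}\le C$. The polynomial is therefore bounded in norm on the square. Its coefficients are fixed linear combinations of its values on a finite grid, so they are bounded too.

This bounds the derivatives of $\ell_v$ of order $i\le k-2$ by $C\Lambda^i$. Those of order $k-1$ are bounded by $C\|v\|_1\le C\Lambda^{k-1}$ directly from (C$_k$). Since $k-1\ge2$, all three cases are covered. ∎

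Let $U(h)=E_0\nabla\ell(h)$. This map is twice continuously differentiable, and (A.2) gives $U(0)=0$ and $\nabla U(0)=-J$.

**Lemma 2.** (The expected score and its inverse) *For $h\in B_{4r}$ and $\|v\|\le1$,*
$$\|\nabla^2(v^TU)(h)\|_F\le C\sqrt q\,\Lambda,\qquad\|\nabla U(h)+J\|\le C\eta. \tag{A.3}$$
*Moreover, there is a $C^2$ map $\Phi:B_{2r}\to B_{3r}$ with $U(\Phi(x))=-Jx$ and $\Phi(0)=0$, such that*
$$\|\nabla^2(v^T\Phi)(x)\|_F\le C\sqrt q\,\Lambda,\qquad\|\nabla\Phi(x)-\mathrm{Id}\|\le C\eta. \tag{A.4}$$

**Proof.** The entries of $\nabla^2(v^TU)(h)$ are $E_0\ell_{vjl}(h)$. By (A.1) and Lemma 1, replacing $E_0$ by $E_h$ changes each entry by at most $Cr\Lambda^2$. The change in Frobenius norm is at most $Cqr\Lambda^2\le C\sqrt q\,\Lambda\eta$. By (A.2), with all derivatives taken at $h$,
$$-E_h\ell_{vjl}=E_h(\ell_{vj}\ell_l)+E_h(\ell_{vl}\ell_j)+E_h(\ell_v\ell_{jl})+E_h(\ell_v\ell_j\ell_l).$$

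Regard the four terms as matrices indexed by $(j,l)$. For a unit vector $w$, Lemma 1 gives
$$|E_h(\ell_{vj}\ell_w)|+|E_h(\ell_v\ell_{wj})|\le C\Lambda .$$
Splitting according to whether $|\ell_j|\le\Lambda$, and using the moment of order $4k-2$ of $\ell_j$, we also have
$$|E_h(\ell_v\ell_j\ell_w)|\le C\Lambda+(E_h\ell_v^4\,E_h\ell_w^4)^{1/4}\,\big\|\ell_j1\{|\ell_j|>\Lambda\}\big\|_h\le C\Lambda+Cq\Lambda^{-2(k-1)}\le C\Lambda .$$
Thus every row of the first, third and fourth matrices has length at most $C\Lambda$. The second matrix is the transpose of the first. This proves the first bound in (A.3). Integrating it from $0$ to $h$ gives $\|(\nabla U(h)+J)v\|\le C\sqrt q\,\Lambda\|h\|\le C\eta$, which is the second.

For $x\in B_{2r}$, the map $h\mapsto x+h+J^{-1}U(h)$ has Lipschitz constant $C\eta$ and sends $B_{3r}$ into its interior. Let $\Phi(x)$ be its fixed point. By the inverse function theorem, $\Phi$ is $C^2$ and
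$$\nabla\Phi=-(\nabla U)^{-1}J,\qquad\nabla^2(v^T\Phi)=-(\nabla\Phi)^T\Big(\sum_iw_i\nabla^2U_i\Big)\nabla\Phi,\qquad w=(\nabla U)^{-1}v,$$
where the derivatives of $U$ are taken at $\Phi(x)$. Since $\|w\|\le C$ and (A.3) holds in every direction, (A.4) follows. ∎

The next proof uses Lindeberg's device of expanding one summand at a time, after a smoothing step.

**Lemma 3.** (Averaging) *For nonrandom unit vectors $v$, we have $v^T\{\Phi(u)-u\}=O_p(q\Lambda/n)$ on $\mathcal E$.*

**Proof.** Let $G(x)=v^T\{\Phi(x)-x\}$. For $x\in B_r$, let $\bar G(x)$ be the average of $G$ over $x+B_r$. By (A.4), the Laplacian satisfies $|\Delta G|\le\sqrt q\,\|\nabla^2G\|_F\le Cq\Lambda$. The mean value inequality for the Laplacian gives
$$|\bar G(x)-G(x)|\le\frac{r^2}{2(q+2)}\sup|\Delta G|\le Cq\Lambda/n. \tag{A.5}$$

Put $A=\nabla^2\bar G$. Then $\|\nabla\bar G\|\le C\eta$ and $\|A\|_F\le C\sqrt q\,\Lambda$. The symmetric difference of $x+B_r$ and $y+B_r$ has volume at most $2\sqrt q\,\|x-y\|/r$ times that of $B_r$. Hence
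$$\|A(x)-A(y)\|\le C\sqrt{qn}\,\Lambda\|x-y\|.$$
Set $\nabla\bar G$ and $A$ equal to zero outside $B_r$. On $\mathcal E$, Taylor's formula gives
$$\bar G(u)-\bar G(0)=\frac1n\sum_i\nabla\bar G(u_{i-1})^T\xi_i+\frac1{2n^2}\sum_i\xi_i^TA(u_{i-1})\xi_i+O\Big(\frac{\sqrt{qn}\,\Lambda}{n^3}\sum_i\|\xi_i\|^3\Big).$$

The first term is a martingale sum with variance at most $C\eta^2/n=C(q\Lambda/n)^2$. For the second, note that a nonrandom symmetric matrix $A$, with $|A|=(A^2)^{1/2}$, satisfies
$$E_0|\xi_i^TA\xi_i|\le\operatorname{tr}(|A|J^{-1})\le C\sqrt q\,\|A\|_F .$$
Since $\xi_i$ is independent of $u_{i-1}$, the second term has mean absolute value at most $Cq\Lambda/n$. The last term is $O_p(q^2\Lambda n^{-3/2})=o_p(q\Lambda/n)$. The lemma now follows from (A.5) and $G(0)=0$. ∎

We next truncate. Let $M$ be the maximum of the envelopes $M_\alpha$ with $|\alpha|\le3$, over all $p$ coordinates, and let $\tau=n^{1/(8k)}$. Since $q\le n^{1/2-1/(4k-2)}$,
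$$q\tau/\sqrt n\to0. \tag{A.6}$$
We have $E_0M^\nu\le C_\nu p^3$ for every $\nu$, and $p$ is polynomial in $n$. Therefore
$$P\Big\{\max_iM(V_i)>\tau\Big\}\to0,\qquad E_0[M1\{M>\tau\}]\le n^{-3}. \tag{A.7}$$
Put $\bar\ell=\ell\,1\{M\le\tau\}$. With probability tending to one, $\bar\ell$ agrees with $\ell$ at every sample point. The bounds of Lemma 1 also hold for $\bar\ell$.

**Lemma 4.** (Uniform bounds) *With suprema over $h\in B_{4r}$ and $\|v\|\le1$,*

*(a)* $\sup\|\mathbb P_n\nabla^2\ell(h)+J\|=O_p(\eta)$;

*(b)* $\sup\mathbb P_n\|\nabla^2\bar\ell(h)v\|^2=O_p(q\Lambda^2)$;

*(c)* $\max_{j>q}\sup|\mathbb P_n\ell_j(h)|=O_p\big(\sqrt{(q+\log p)/n}\big)$.

**Proof.** For a finite class $\mathcal F$ of bounded functions and $L=\log(1+|\mathcal F|)$, Lemma 19.33 of van der Vaart (1998) states that
$$E\max_{g\in\mathcal F}|(\mathbb P_n-E_0)g|\le C\Big\{\max_g(E_0g^2)^{1/2}\sqrt{L/n}+\max_g\|g\|_\infty L/n\Big\}.$$
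Consider $N$ families $\{g_t\}$, each indexed by a product of at most three unit balls of $\mathbf R^q$. Suppose that $t\mapsto g_t$ is bounded and Lipschitz, with constant $\sigma_2$ in $L^2(P_0)$ and constant $\sigma_\infty$ in the supremum norm. Apply the inequality to the increments between successive $2^{-i}$-nets, whose log-cardinalities are at most $C(i+1)q$, and sum over $i$. This gives
$$E\max\sup_t|(\mathbb P_n-E_0)g_t|\le C\Big\{\sigma_2\sqrt{\frac{q+\log N}n}+\sigma_\infty\frac{q+\log N}n\Big\}. \tag{A.8}$$
We index $h$ by $h/(4r)$. A change of size $\epsilon$ in this index changes $h$ by at most $C\epsilon\eta/\Lambda$ in $\ell_1$-norm.

By Lemma 1, the vector $\nabla^2\bar\ell(h)v$ is bounded and Lipschitz in $(v,h/(4r))$ with constant $C\sqrt q\,\Lambda$ in root mean square. In the supremum norm the corresponding constant is $Cq\tau$.

For (a), apply (A.8) to $w^T\nabla^2\bar\ell(h)v$ with these two constants. The bound is $C(\eta+q^2\tau/n)$, which is $O(\eta)$ by (A.6). Combine it with (A.3) and (A.7).

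For (b), apply (A.8) to $\|\nabla^2\bar\ell(h)v\|^2$, with $\sigma_2=Cq^{3/2}\Lambda\tau$ and $\sigma_\infty=Cq^2\tau^2$. The bound is $C(q^2\Lambda\tau/\sqrt n+q^3\tau^2/n)=o(q\Lambda^2)$. The mean of the function is at most $Cq\Lambda^2$.

For (c), apply (A.8) to $\bar\ell_j(h)$, with $N=p$, $\sigma_2=C$ and $\sigma_\infty=C\tau$. By (A.1) and (A.2), $|E_0\ell_j(h)|=|(E_0-E_h)\ell_j(h)|\le Cr$. Now use (A.7). ∎

The following lemma deals with the dependence between the empirical score and the point at which it is evaluated. Leaving out one and two observations is a standard technique in stability analysis; see Bousquet and Elisseeff (2002).

**Lemma 5.** (An approximate root) *On $\mathcal E$, we have $\|\mathbb P_n\nabla\ell(\Phi(u))\|=O_p(q\Lambda/n)$.*

**Proof.** Let $\Pi$ be the projection onto $B_r$. By (A.4), the map $\Phi\circ\Pi$ is 2-Lipschitz. Put
$$h^*=\Phi(\Pi u),\qquad h^{(i)}=\Phi\big(\Pi(u-\xi_i/n)\big),\qquad h^{(ij)}=\Phi\big(\Pi(u-\xi_i/n-\xi_j/n)\big).$$
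Let $D(V,h)$ be $\nabla\bar\ell(V,h)-\nabla\bar\ell(V,0)$ minus its $E_0$-mean. On $\mathcal E$ we have $\mathbb P_n\nabla\ell(0)+U(h^*)=0$. By (A.7), it therefore suffices to bound $n^{-1}\sum_iD(V_i,h^*)$.

Put $W_i=D(V_i,h^{(i)})$ and $\epsilon_i=\|h^*-h^{(i)}\|\le2\|\xi_i\|/n$. Then $n^{-1}\sum_i\epsilon_i^2=O_p(q/n^2)$. For every unit vector $v$, Taylor's formula together with (A.3) and (A.7) gives
$$|v^T\{D(V_i,h^*)-W_i\}|\le\big(\|\nabla^2\bar\ell(V_i,h^*)v\|+C\big)\epsilon_i+q^{3/2}\tau\epsilon_i^2 .$$
Average over $i$, apply the Cauchy–Schwarz inequality and Lemma 4(b), and take the supremum over $v$. We obtain
$$\Big\|\frac1n\sum_i\{D(V_i,h^*)-W_i\}\Big\|=O_p\Big(\frac{q\Lambda}n+\frac{q^{5/2}\tau}{n^2}\Big)=O_p\Big(\frac{q\Lambda}n\Big).$$

It remains to bound $\sum_iW_i$. For nonrandom $h,h'\in B_{4r}$, Lemma 1 with $v$ parallel to $h-h'$ gives
$$E_0\|D(V,h)-D(V,h')\|^2\le\sum_{j\le q}E_0\{\ell_j(h)-\ell_j(h')\}^2\le Cq\Lambda^2\|h-h'\|^2. \tag{A.9}$$
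Since $h^{(i)}$ does not depend on $V_i$ and $D(V,0)=0$, it follows that $E\|W_i\|^2\le Cq\Lambda^2r^2$.

For $i\ne j$, let $W_{ij}=D(V_i,h^{(ij)})$. Both $W_i$ and $W_{ij}$ have mean zero given all observations other than $V_i$, and $W_{ij}$ does not depend on $V_j$. Hence
$$E\,W_i^TW_j=E\,(W_i-W_{ij})^T(W_j-W_{ji}).$$
By (A.9), applied conditionally, this is at most $Cq\Lambda^2E\|\xi_j\|^2/n^2\le Cq^2\Lambda^2/n^2$. Summing over $i$ and $j$ gives $E\|\sum_iW_i\|^2\le Cq^2\Lambda^2$. ∎

**Proof of Theorem 1.** We work on $\mathcal E$. By Lemma 4(a), with probability tending to one, $L_n/n$ is strongly concave on $B_{4r}$ with modulus $C_1/2$. Let $\hat h$ be its maximizer there. Since $\Phi(u)\in B_{2r}$, Lemma 5 gives
$$\|\hat h-\Phi(u)\|=O_p(q\Lambda/n)=O_p(\eta/\sqrt n).$$
So $\hat h\in B_{3r}$ with probability tending to one, and Lemma 3 gives the expansion in (i). In particular, the corresponding estimator of $\theta$ satisfies
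$$\sqrt n\,\hat\theta=\delta+Z_{n1}+O_p(\eta). \tag{A.10}$$

By Lemma 4(a), uniformly in $h\in B_{4r}$,
$$2\{L_n(\hat h)-L_n(h)\}=\{1+O_p(\eta)\}\,n(h-\hat h)^TJ(h-\hat h).$$
Under the constraint $\theta=0$, the quadratic form on the right has minimum $n\hat\theta^TC_{11.2}\hat\theta$ over $\mathbf R^q$. Its minimizer lies within $C'\|\hat\theta\|$ of $\hat h$, where $C'$ depends only on $C_1$ and $C_2$. When that minimizer is in $B_{4r}$, the display shows that the constrained maximizer $\tilde h$ of $L_n$ on $B_{4r}$ obeys a bound of the same form. By (A.10), both points are interior to $B_{4r}$ with limiting probability arbitrarily close to one when $K$ is large. In that case
$$2\{L_n(\hat h)-L_n(\tilde h)\}=\{1+O_p(\eta)\}\,n\hat\theta^TC_{11.2}\hat\theta. \tag{A.11}$$

Let $\hat\beta$ and $\tilde\beta$ be the parameters corresponding to $\hat h$ and $\tilde h$. By (D), the penalty is constant on $B_{4r}$, so the left side of (A.11) is $T_n$. By Lemma 4(c), (D) and continuity, with probability tending to one we have $\max_{j>q}|\partial_jL_n|<n\lambda/2$ near both points. Giving the inactive coordinates a small value $z$ therefore raises $L_n$ by at most $n\lambda\|z\|_1/2$, while it raises the penalty by $n\lambda\|z\|_1$. Thus $\hat\beta$ and $\tilde\beta$ are local maximizers of the two penalized problems.

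To remove the dependence on $K$, define the estimators with $K=K_n\to\infty$, so slowly that strict concavity on the larger ball still holds with probability tending to one. They then agree with the estimators for a fixed $K$ whenever the latter are interior. Since $K$ is arbitrary, (i) holds, and (ii) follows from (A.10) and (A.11).

Finally, $Z_{n1}$ has mean zero and covariance $C_{11.2}^{-1}$, whose eigenvalues lie in $[C_2^{-1},C_1^{-1}]$. Lyapunov's condition holds because $E_0\|\xi_i\|^4/n\le Cq^2/n\to0$. The central limit theorem, applied along subsequences on which $C_{11.2}$ converges, gives (iii). ∎

**Proof of Theorem 2.** In this proof, constants $C$ depend only on $k$. For an integer $m$, put $\eta_m=m^{1+1/(2k-2)}/\sqrt n$. Let $m$ be the largest power of two with $m\le s$ and $\eta_m\le\log^2n$. By assumption $\eta_m/\log n\to\infty$, so $m$ grows like a power of $n$. Define
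$$\Lambda=m^{1/(2k-2)},\qquad\kappa=\frac{4b\log m}{\eta_m}\to0 .$$

*Step 1: the function $g$.* Let $H$ be the Sylvester–Hadamard matrix of order $m$. It is symmetric with entries $\pm1$, and $H^2=m\,\mathrm{Id}$ and $\operatorname{tr}H=0$. Fix a smooth function $\varphi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $y\in\mathbf R^m$, put
$$F(y)=\log\Big\{\frac1m\sum_{l=1}^m\cosh\big((Hy)_l\big)\Big\},\qquad\Psi(y)=\sin\Big(\frac{y^THy}{\log m}\Big)\,\varphi(F(y)).$$

The function $F$ is the cumulant generating function of a vector drawn uniformly from the rows of $H$ and their negatives. Its partial derivatives are joint cumulants of $\pm1$-valued variables under a tilted law. Those of orders $1,\dots,k$ are therefore bounded by $C$.

On $\{F\le2\}$ we have $\|Hy\|_\infty\le\log(2e^2m)$. The first and second partial derivatives of $y^THy$ are $2(Hy)_j$ and $2H_{jl}$, so all partial derivatives of $y^THy/\log m$ of positive order are bounded on this set. Outside it, $\Psi$ vanishes. Hence all partial derivatives of $\Psi$ up to order $k$ are bounded by $C$ on $\mathbf R^m$.

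Set
$$g(x)=\frac{\kappa}{\sqrt m\,\Lambda}\,\Psi(\Lambda x).$$
Then $g(0)=0$ and $\nabla g(0)=0$. Since $\Lambda^{k-1}=\sqrt m$, we have on all of $\mathbf R^m$
$$|\partial^\alpha g|\le C|\kappa|m^{-1/2}\Lambda^{|\alpha|-1}\le C|\kappa|\quad(1\le|\alpha|\le k),\qquad\|\nabla g\|\le C|\kappa|. \tag{A.12}$$

*Step 2: the model.* Write $x=(\beta_{d+1}-1,\dots,\beta_{d+m}-1)^T$, and let
$$\mu(\beta)=\beta+g(x)e_1,\qquad\Sigma=\frac12\,\mathrm{Id}+\frac{H}{4\sqrt m},\qquad\Gamma=\operatorname{diag}(\mathrm{Id}_d,\Sigma,\mathrm{Id}_{p-d-m}).$$
The eigenvalues of $\Sigma$ are $1/4$ and $3/4$. The map $\mu$ is smooth and injective, which gives (A). By (A.12), $\|\nabla\mu-\mathrm{Id}\|\le C|\kappa|$. So, for large $n$, the eigenvalues of $I(\beta)=\nabla\mu^T\Gamma^{-1}\nabla\mu$ lie in $[1/2,5]$ for every $\beta$, which gives (B).

Consider a Euclidean unit ball with center $\beta^*$, and put $\varepsilon=V-\mu(\beta^*)$. By (A.12), any partial derivative of $\ell$ of order at most $k$ that involves $\beta_j$ is bounded on the ball by
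$$C\big\{1+|\varepsilon_1|+|(\Gamma^{-1}\varepsilon)_j|\big\}.$$
Under every parameter in the ball, $\varepsilon_1$ and $(\Gamma^{-1}\varepsilon)_j$ are normal with bounded means and variances. This gives (C$_k$) and proves (i). At $\beta_0$ we have $x=0$, so $I(\beta_0)=\Gamma^{-1}$ and $C_{11.2}=\mathrm{Id}_d$.

*Step 3: the bias.* Let $\bar v_j$ be the $j$th coordinate of the sample mean, and let $\bar x=(\bar v_{d+1}-1,\dots,\bar v_{d+m}-1)^T$. Under $\beta_0$ we have $\bar x\sim N(0,\Sigma/n)$, and so
$$E(\bar x^TH\bar x)=\frac{m^{3/2}}{4n},\qquad\operatorname{Var}(\bar x^TH\bar x)\le\frac{2m^2}{n^2}.$$
It follows that
$$\Lambda^2\bar x^TH\bar x=\{1+o_p(1)\}\frac{\eta_m^2}{4\sqrt m}=o_p(1).$$
Also $F\ge0$ and $Ee^{F(\Lambda\bar x)}\le\exp\{\Lambda^2m/(2n)\}\to1$. Hence $\varphi(F(\Lambda\bar x))=1$ with probability tending to one. Therefore
$$\sqrt n\,g(\bar x)=\{1+o_p(1)\}\frac{\kappa\eta_m}{4\log m}=b+o_p(1),$$
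and $W=\sqrt n\{\bar v_1-g(\bar x)\}$ equals $\sqrt n\,\bar v_1-b+o_p(1)$.

*Step 4: the statistic.* Up to a constant, $-2PQ_n(\beta)$ equals
$$n\{\bar v_1-\beta_1-g(x)\}^2+\sum_{j=2}^dn(\bar v_j-\beta_j)^2+R(x)+\sum_{j>d+m}\big\{n(\bar v_j-\beta_j)^2+2np_\lambda(|\beta_j|)\big\},$$
where
$$R(x)=n(x-\bar x)^T\Sigma^{-1}(x-\bar x)+2n\sum_{j\le m}p_\lambda(|1+x_j|).$$
Each term with $j>d+m$ is strictly convex, since $a>2$. It has the same minimizer in both problems and cancels in $T_n$.

Since $\Sigma^{-1}\succeq\frac43\mathrm{Id}$, the function $R(x)-n\|x\|^2/3$ is convex. With probability tending to one, the penalty is constant near $\bar x$, so that $\nabla R(\bar x)=0$. On this event,
$$R(x)-R(\bar x)\ge n\|x-\bar x\|^2/3\qquad\text{for all }x. \tag{A.13}$$

In the unconstrained problem, replace the variable $\beta_1$ by $\beta_1+g(x)$. The objective becomes strictly convex. Its only local minimizer has $x=\bar x$ and makes the first $d$ squares vanish.

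In the constrained problem, let $x$ be any local minimizer of $n\{\bar v_1-g(x)\}^2+R(x)$, and put $t=\sqrt n\,\|x-\bar x\|$. The one-sided derivative of this function at $x$ in the direction $\bar x-x$ is nonnegative. By convexity, the corresponding derivative of $R$ is at most $R(\bar x)-R(x)$. Together with (A.12) and (A.13), this gives
$$t^2/3\le R(x)-R(\bar x)\le C|\kappa|\,t\,(|W|+C|\kappa|t).$$
Since $\kappa\to0$ and $W=O_p(1)$, both $t$ and $R(x)-R(\bar x)$ are $o_p(1)$, uniformly over the local minimizers. By (A.12), $n\{\bar v_1-g(x)\}^2=W^2+o_p(1)$. Consequently
$$T_n=(\sqrt n\,\bar v_1-b)^2+\sum_{j=2}^dn\bar v_j^2+o_p(1).$$
Because $\sqrt n(\bar v_1,\dots,\bar v_d)^T\sim N(\delta,\mathrm{Id}_d)$, this proves (ii). ∎
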